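# Beyond the Population Mean: Sharp Reference Size Thresholds for Local Anomaly Ranking in a Random Graph Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Population scoring ranks a graph by its agreement with the mean of an unlabeled reference collection. The analysis of PopGLAD gives a sufficient reference size of order $\pi^{-2}$ at anomaly prevalence $\pi$. We determine how far this can be improved when normal graphs are sparse Erdős–Rényi graphs and anomalies are noisy relabeled copies of one hidden random template, with pairwise edge correlation $\rho$. We study *local* rankers, which use finitely many neighborhood counts, in the limit of large graphs and with AUROC averaged over the template.

Let $\alpha\approx0.338$ be Otter's constant. For $\rho\le\alpha$, no reference size gives AUROC $0.91$. For $\rho>\sqrt\alpha$, scoring against the mean is optimal. In between, rules based on the reference mean and kernel witnesses need order $\pi^{-2}$ references, whereas the optimal size is $m_*/\pi$ for an explicit $m_*$ that is polylogarithmic in $1/\pi$. This threshold is sharp, including its constant: as $\pi\to0$, the optimal AUROC jumps there from $1/2$ to $1$. In a companion model of Galton–Watson trees of large degree, the analogous threshold holds for all rankers, without the locality restriction.

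## 1 Introduction

Graph-level anomaly detection can draw on two sources of evidence. A graph may be unusual on its own, or it may share a departure from normality with other graphs in an unlabeled collection. The second source matters most when anomalies look ordinary one at a time.

PopGLAD (Anonymous, 2027) uses this source through a single summary. It represents graphs by Weisfeiler–Lehman (WL) counts and compares each query with the mean departure of the other graphs. Its theory gives a sufficient reference size proportional to $\pi^{-2}$. It also shows, in a Gaussian feature model, that the mean direction can outperform individual distance. Better reference estimation for rare anomalies is left open.

However, these results do not tell us whether $\pi^{-2}$ is a cost of the problem or a cost of averaging. They also take the feature distribution as given. On graphs, the number and strength of the available features are determined by the combinatorics of neighborhoods.

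To settle both points in one example, we let anomalies be noisy copies of a hidden template that is itself drawn from the normal distribution. Every individual score then has AUROC exactly $1/2$ on average over the template, so all evidence must come from the population. For local rankers on large graphs, our contributions are as follows:

- We show that a population permits nearly perfect ranking exactly when $\rho>\alpha$, which is below the threshold $\sqrt\alpha$ for tree counting on two graphs. For $\alpha<\rho\le\sqrt\alpha$, we prove that order $\pi^{-2}$ references are necessary and sufficient for mean rules, including witnesses with arbitrary kernels.
- In the same range, we locate the optimal reference size up to a factor $1+o(1)$ as $\pi\to0$. It is $\pi^{-1}$ times a polylogarithmic factor, and it is attained by selecting a small subset of the reference before averaging.
- We give evidence that this gain requires comparing many graphs at once. In the limit model, scores that combine fewer than a small multiple of $m_*$ references per term have vanishing calibrated margin whenever the reference is polynomially smaller than $\pi^{-2}$.

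## 2 Related Work

### 2.1 Population Scoring

Blanchard et al. (2010) study novelty detection from a normal sample and a contaminated unlabeled sample. Witness functions compare a point with a difference of kernel means (Gretton et al., 2012; Kübler et al., 2022), and PopGLAD adapts them to graph ranking. Our lower bound for witnesses concerns AUROC itself and places no boundedness or moment condition on the kernel.

### 2.2 Structural Representations and Correlated Graphs

WL colors (Shervashidze et al., 2011) determine homomorphism counts of trees (Dvořák, 2010). Our reduction to Gaussian coordinates combines this fact with the orthogonal decomposition method of Janson (1994).

The closest earlier results concern two graphs. Mao et al. (2024) detect correlation by counting signed trees when $\rho>\sqrt\alpha$. Ganassali et al. (2024) diagonalize the likelihood ratio of two correlated Galton–Watson trees and show that $\sqrt\alpha$ is the threshold at large degree. We use the features of the first paper and the diagonalization of the second. Our two outer regimes follow from their ideas with little extra work, and our main results concern the range between them.

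For several Gaussian graphs that are all correlated, Ameen & Hajek (2025) determine the detection threshold. Even & Ganassali (2026) study alignment and compare it with the problem in which the template is known, as we do for $\rho\le\alpha$. In our problem, the correlated graphs form an unknown and vanishing fraction of the collection.

### 2.3 Hidden Correlated Subsets

Arias-Castro et al. (2015) compare global sums with scans over subsets for detecting equicorrelated Gaussian variables. Our selection step is such a scan. Here the correlations occur at infinitely many scales, and the exact constant requires uniform control of the likelihood of every anomalous subset. Abrupt transitions of this kind are known in sparse regression (Reeves et al., 2019). Our bound on interaction order follows the low-degree method (Hopkins, 2018) in its samplewise form (Brennan et al., 2021).

## 3 Problem Formulation

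Fix $\lambda>0$ and $\rho\in(0,1)$, and put $q=\lambda/n$. Normal graphs and a hidden template are independent draws from $G(n,q)$. An anomaly copies each edge indicator of the template with probability $\sqrt\rho$, resamples it from $\mathrm{Bernoulli}(q)$ otherwise, and is then relabeled uniformly. Anomalies are independent given the template.

We observe an anomalous query $G_1$, a normal query $G_0$, and references $H=(H_1,\dots,H_k)$, where $k\ge1$. Each reference is independently anomalous with probability $\pi\in(0,1]$. A *ranker* is a function $\phi\in[0,1]$ with $\phi(G,G';H)+\phi(G',G;H)=1$. Its AUROC is $\mathbb E\,\phi(G_1,G_0;H)$, where the expectation includes the template. Rankers may depend on $\lambda$, $\rho$ and $\pi$.

A *local statistic* has the form
$$W(G)=n^{-1/2}\big(\Phi(G)-\mathbb E\Phi\big),\qquad \Phi(G)=\sum_{x\in V_G} f(B_L(G,x)).$$
Here $B_L(G,x)$ is the rooted ball of fixed radius $L$. The function $f$ is fixed, invariant under isomorphism, and bounded by a polynomial in the size of the ball. We call $W$ a *WL statistic* if $f$ depends only on the depth $L$ color of the root.

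A *local ranker* is a fixed function of finitely many local statistics of the $k+2$ graphs, continuous almost everywhere under their limit law. Its AUROC is evaluated as $n\to\infty$. Let $A^*(k,\pi)$ be the supremum over local rankers, so that depth and feature dimension may depend arbitrarily on $k$ and $\pi$.

Let $A^{\rm mean}(k,\pi)$ be the supremum over *mean rules*, which are local rankers of either of two types:

1. A *summary rule* sees the references only through the mean of their local statistics. This covers precision weighting, calibration, view fusion and query exclusion applied to such features.
2. A *kernel witness* ranks by the sign of $T=g_0(G,G')+\sum_jg(G,G';H_j)$, with half credit for ties. The terms $g_0,g$ are antisymmetric in the queries and may be nonlinear in the local statistics. This covers scores $s(G)=s_0(G)+\sum_j\kappa(G,H_j)$.

## 4 Methodology

We first identify the information carried by local statistics. We then use part of it to select references and a disjoint part to score the queries.

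### 4.1 Graph Representations

Let $t$ range over unlabeled trees with $|t|\ge1$ edges, and put $a_t=\rho^{|t|}$. By Otter (1948), the number of such trees with $r$ edges satisfies
$$\tau_r\asymp\alpha^{-r}r^{-b},\qquad b=5/2.\tag{1}$$
The *limit model* represents a normal graph by independent standard Gaussians $(X_t)_t$ and an anomaly by
$$X_t=\sqrt{a_t}\,\theta_t+\sqrt{1-a_t}\,Z_t.\tag{2}$$
The standard Gaussian sequence $\theta$ is shared by all anomalies. Each anomaly has its own independent standard Gaussian sequence $Z$.

**Proposition 1** (Local statistics are tree coordinates)**.** *As $n\to\infty$, any finite family of local statistics converges in law, jointly over the $k+2$ graphs, to linear forms $\sum_tc_tX_t$ with $c\in\ell^2$. Each coordinate $X_t$ is the limit of a WL statistic. Consequently, $A^*$ is the optimal AUROC in the limit model, and WL statistics suffice to approach it.*

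### 4.2 Likelihood of a Reference Subset

Fix a finite set $\mathcal T$ of trees and a set $I$ of $u=v+1$ graphs. On these coordinates, let $\Lambda_I$ be the likelihood ratio of "all anomalous" against "all normal", with $\Lambda_\emptyset=1$. The anomalous covariance at coordinate $t$ is $(1-a_t)\mathrm{Id}+a_t\mathbf1\mathbf1^\top$. With $y_t=u^{-1/2}\sum_{i\in I}X_{it}$, diagonalizing it gives
$$\log\Lambda_I=J_{\mathcal T}(v)+\frac12\sum_{t\in\mathcal T}\Big[\frac{va_t}{1+va_t}y_t^2-\frac{a_t}{1-a_t}\Big(\sum_{i\in I}X_{it}^2-y_t^2\Big)\Big],\tag{3}$$
$$J_{\mathcal T}(v)=\frac12\sum_{t\in\mathcal T}\big[-v\log(1-a_t)-\log(1+va_t)\big].$$
Write $J(v)$ for the sum over all trees and $h(v)=J(v)/v$. Thus $h$ measures the evidence per graph in a group of anomalies.

For $\alpha<\rho\le\sqrt\alpha$, the function $h$ is finite, strictly increasing and unbounded (Appendix A.1). For small $\pi$, define $m_*$ by
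$$h(m_*)=\ell,\qquad \ell=\log(1/\pi).\tag{4}$$
At this group size, the evidence per graph equals the cost of guessing that a reference is anomalous. With $\gamma=\log\alpha/\log\rho-1\in(0,1]$,
$$m_*\asymp\begin{cases}(\ell\log^b\ell)^{1/\gamma},&\alpha<\rho<\sqrt\alpha,\\ \ell\log^{b-1}\ell,&\rho=\sqrt\alpha.\end{cases}\tag{5}$$

### 4.3 Reference Selection and Scoring

Let $r(v)$ be the least integer $r$ with $\rho^r\le1/v$. Given $\delta\in(0,1)$, the method has four steps.

1. Keep $k'=\lceil(1+\delta)m_*/\pi\rceil$ references, and set $u=\lceil(1+\delta/2)m_*\rceil+1$.
2. Reserve a set $\mathcal U$ of $d=\lceil u\sqrt\ell\rceil$ trees with $r(u)$ edges. Choose a finite set $\mathcal T$, disjoint from $\mathcal U$, with $J_{\mathcal T\cup\mathcal U}(u-1)\ge J(u-1)-1$.
3. Select the set $\widehat I$ of $u$ references that maximizes $\Lambda_I$ on $\mathcal T$.
4. Score each query by $s(G)=\sum_{t\in\mathcal U}X_t(G)\sum_{j\in\widehat I}X_t(H_j)$.

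The last step is an ordinary mean witness, computed on the selected references.

### 4.4 Theoretical Analysis

We first describe what averaging can achieve. Constants $c,C>0$ may depend on $\rho$.

**Theorem 1** (Limits of mean rules)**.** *For local rankers in the model of Section 3, the following hold.*

*(i) If $\rho\le\alpha$, then $A^*(k,\pi)\le\frac12+\sqrt{\frac{1-\alpha}{12\alpha}}<0.91$ for all $k$ and $\pi$.*

*(ii) If $\rho>\sqrt\alpha$, then $A^{\rm mean}(k,\pi)=A^*(k,\pi)=1-\frac12(1-\pi)^k$.*

*(iii) If $\alpha<\rho\le\sqrt\alpha$ and $N=\pi^2k$, then $A^{\rm mean}(k,\pi)\le\frac12+CN^{1/4}$. For $N\ge2$,*
$$A^{\rm mean}(k,\pi)\ge1-2\exp\big(-cN^\gamma/\log^bN\big).$$

In the middle range, a better kernel or a larger fixed depth therefore cannot remove the $\pi^{-2}$ requirement. Selection does remove it.

**Theorem 2** (Sharp reference size)**.** *Fix $\alpha<\rho\le\sqrt\alpha$ and $\delta\in(0,1)$. For local rankers in the model of Section 3, as $\pi\to0$,*
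$$A^*(k,\pi)\to\begin{cases}1/2&\text{if }k\le(1-\delta)m_*/\pi,\\ 1&\text{if }k\ge(1+\delta)m_*/\pi.\end{cases}$$
*The method of Section 4.3 attains the second limit.*

For example, $\rho=1/2$ gives $1/\gamma\approx1.77$. The optimal reference then contains roughly $\log^{1.77}(1/\pi)$ anomalies, while a mean rule needs order $1/\pi$ of them. Just below the threshold, the expected number of anomalous references diverges, yet the advantage of the best local ranker over guessing tends to zero. Appendices A.3–A.5 give the proofs.

### 4.5 Cost of Joint Comparisons

The selection step examines $\exp(O(m_*\ell))$ subsets, which is quasi-polynomial in $1/\pi$. To assess whether smaller comparisons could suffice, say that a score has *order $D$* if
$$s(G;H)=\sum_{|I|\le D}g_I(G,H_I).$$
Each $g_I$ uses finitely many tree coordinates and is square integrable under the law $Q$ in which all graphs are normal. Linear mean witnesses have order one.

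The ranking in Section 4.3 is a limit of rankings of order $u=O(m_*)$. To see this, weight the witness of each $u$-subset $I$ by $\min(\Lambda_I,K)^K$ and let $K\to\infty$.

**Theorem 3** (Interaction order)**.** *In the limit model, fix $\alpha<\rho\le\sqrt\alpha$ and $\zeta\in(0,1)$, and let $\pi\to0$ with $k\le\pi^{-2+\zeta}$. There are $c_\zeta>0$ and events $\Theta$, determined by $\theta$ and of probability tending to one, such that uniformly over scores of order $D\le c_\zeta m_*$,*
$$\big|\mathbb E[s(G_1;H)-s(G_0;H)\mid\Theta]\big|\le o(1)\,(\mathbb E_Qs^2)^{1/2}.$$

This theorem bounds the mean margin relative to normal variation. It is evidence of computational difficulty, and it does not by itself bound AUROC or running time.

### 4.6 Unrestricted Rankers on Trees

The locality restriction can be dropped in a companion model. Normal graphs and the template are Poisson$(\lambda)$ Galton–Watson trees cut at depth $L$. An anomaly keeps each child of the template root with probability $\sqrt\rho$ and copies its subtree recursively. It then adds $\mathrm{Poisson}(\lambda(1-\sqrt\rho))$ children with independent normal subtrees. Define
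$$A^*_{\rm tree}=\sup_L\lim_{\lambda\to\infty}\sup_\phi\mathrm{AUROC}(\phi),$$
where $\phi$ ranges over all rankers.

**Proposition 2** (Unrestricted optimality)**.** *The quantity $A^*_{\rm tree}$ is the optimal AUROC in model (2) when $t$ ranges over rooted trees and $|t|$ counts vertices. With this index set and $b=3/2$, the statements about $A^*$ in Theorems 1 and 2 hold for $A^*_{\rm tree}$.*

## 5 Conclusion

In the template model, scoring against the population mean is optimal among local rankers above $\sqrt\alpha$. Between $\alpha$ and $\sqrt\alpha$, it needs nearly the square of the optimal reference size, and selecting references closes the gap exactly.

The results have limits. They take graph size, or tree degree, to infinity before prevalence tends to zero. On Erdős–Rényi graphs, they do not cover features that grow with $n$ or searches over vertex correspondences. The mean rule bound covers fusion of linear views and witnesses on nonlinear features, but not several nonlinear views fused with reference-dependent scales.

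## References

Taha Ameen and Bruce Hajek. Sharp detection threshold for correlation among multiple unlabeled Gaussian networks. arXiv:2504.16279, 2025.

Anonymous. PopGLAD: Structural population scoring for graph-level anomaly detection. Under review at ICLR, 2027.

Ery Arias-Castro, Sébastien Bubeck, and Gábor Lugosi. Detecting positive correlations in a multivariate sample. *Bernoulli*, 2015.

Gilles Blanchard, Gyemin Lee, and Clayton Scott. Semi-supervised novelty detection. *JMLR*, 2010.

Matthew Brennan, Guy Bresler, Samuel Hopkins, Jerry Li, and Tselil Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In *COLT*, 2021.

Zdeněk Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 2010.

Carl-Gustav Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1968.

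Bertrand Even and Luca Ganassali. Statistical-computational gap in multiple Gaussian graph alignment. In *AISTATS*, 2026.

Luca Ganassali, Laurent Massoulié, and Guilhem Semerjian. Statistical limits of correlation detection in trees. *Annals of Applied Probability*, 2024. arXiv:2209.13723.

Arthur Gretton, Karsten Borgwardt, Malte Rasch, Bernhard Schölkopf, and Alexander Smola. A kernel two-sample test. *JMLR*, 2012.

Samuel Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

Svante Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Memoirs of the AMS*, 1994.

Jonas Kübler, Wittawat Jitkrittum, Bernhard Schölkopf, and Krikamol Muandet. A witness two-sample test. In *AISTATS*, 2022.

Béatrice Laurent and Pascal Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

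Cheng Mao, Yihong Wu, Jiaming Xu, and Sophie Yu. Testing network correlation efficiently via counting trees. *Annals of Statistics*, 2024. arXiv:2110.11816.

Richard Otter. The number of trees. *Annals of Mathematics*, 1948.

Galen Reeves, Jiaming Xu, and Ilias Zadik. The all-or-nothing phenomenon in sparse linear regression. In *COLT*, 2019.

Nino Shervashidze, Pascal Schweitzer, Erik Jan van Leeuwen, Kurt Mehlhorn, and Karsten Borgwardt. Weisfeiler-Lehman graph kernels. *JMLR*, 2011.

## A Theoretical Analysis and Proofs

### A.1 Notation and Growth Estimates

Let $S$ be the set of anomalous references. The optimal AUROC is $\frac12+\frac12\mathrm{TV}(P,P')$, where $P$ is the law of the data and $P'$ exchanges the queries. By martingale convergence, total variation on the sequence space is the supremum of its values on finite coordinate sets. It therefore suffices to prove lower bounds uniformly in finite $\mathcal T$. Every ranker has AUROC $1/2$ under $Q$.

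Let $\beta$ range over rooted trees, with $|\beta|$ vertices. Their counts satisfy (1) with $b=3/2$. Their generating function equals $x\prod_\beta(1-x^{|\beta|})^{-1}$ and takes the value one at $x=\alpha$ (Otter, 1948). Attaching a leaf to the root maps rooted trees with $r$ vertices onto unrooted trees with $r$ edges. Hence, for either index set,
$$\prod_t(1-\alpha^{|t|})^{-1}\le1/\alpha.\tag{6}$$
In particular, $\sum_ta_t^2\le\log(1/\alpha)$ when $\rho\le\sqrt\alpha$. Our arguments in the limit model use the index set only through (1), with $b>1$, and (6).

**Lemma 1.** *Let $\alpha<\rho\le\sqrt\alpha$ and $R(v)=\sum_t\min(va_t,v^2a_t^2)$. Then $J(v)\asymp R(v)$ for $v\ge1$, and $h$ is strictly increasing. For $v\ge2$ and $K\ge1$,*
$$h(Kv)\ge K^ch(v),\qquad \tau_{r(v)}\ge cR(v)/\log v.\tag{7}$$
*Moreover, (5) holds, and $R(v)\le Cv\ell$ for $1\le v\le4m_*$.*

*Proof.* Put $x_t=va_t$. The summand of $2J$ is
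$$v[-\log(1-a_t)-a_t]+[x_t-\log(1+x_t)].$$
The first part lies in $[0,Cva_t^2]$, and the second is comparable to $\min(x_t,x_t^2)$. This proves $J\asymp R$. Differentiation gives
$$v^2h'(v)=\frac12\sum_t\Big[\log(1+x_t)-\frac{x_t}{1+x_t}\Big]\ge c\sum_{x_t\le1}x_t^2>0.$$
Let $v\ge2$ and $r=r(v)$. Since $\rho>\alpha$, Equation (1) gives
$$\sum_{x_t>1}x_t=v\sum_{i<r}\tau_i\rho^i\le C\tau_r\le C'\sum_{x_t\le1}x_t^2.$$
Thus $vh'\ge ch$, which integrates to the first part of (7).

The same comparison gives $R(v)\asymp v^2\sum_{i\ge r}\tau_i\rho^{2i}$. This is comparable to $\tau_r$ if $\rho<\sqrt\alpha$, and to $r\tau_r$ if $\rho=\sqrt\alpha$. Since $\tau_{r(v)}\asymp v^{1+\gamma}/\log^bv$, we obtain (5) and the rest of (7).

Finally, $R(v)/v$ is nondecreasing and $R(4m_*)\le16R(m_*)\le Cm_*\ell$. □

### A.2 Gaussian Limit of Local Statistics

*Proof of Proposition 1.* All statistics are invariant under relabeling, so we ignore the relabeling. Put $\chi_e(G)=(\mathbf1\{e\in G\}-q)/\sqrt{q(1-q)}$ and
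$$Y_t(G)=n_t^{-1/2}\sum_{F\cong t}\prod_{e\in F}\chi_e(G),$$
where $n_t\sim n^{|t|+1}/\mathrm{aut}(t)$ counts the copies $F$ of $t$ in the complete graph.

**Joint normality.** Condition on $S$ and expand the expectation of a product of $p$ signed counts, evaluated on any of the graphs. An edge covered once contributes zero. An edge covered $j\ge2$ times contributes $O(q^{1-j/2})$ by Hölder's inequality. An overlap pattern whose union has $n_V$ vertices and $n_E$ edges therefore contributes $O(n^{n_V-n_E-p/2})$.

In a nonzero term, each component of the union contains at least two copies, so $n_V-n_E\le p/2$. Equality requires disjoint pairs of identical copies. A pair of type $t$ contributes $1$ if both counts use the same graph, $\rho^{|t|}$ if they use distinct anomalies, and zero otherwise. These are the Gaussian moments of the limit model. Hence $(Y_t)$ converges jointly to $(X_t)$.

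**Expansion of a local statistic.** Let $D_e\Phi=\Phi(G+e)-\Phi(G-e)$ and $D_F=\prod_{e\in F}D_e$. For nonempty $F$, the coefficient of $W$ on the orthonormal function $\prod_{e\in F}\chi_e$ is
$$\widehat W(F)=n^{-1/2}(q(1-q))^{|F|/2}\,\mathbb ED_F\Phi.$$
A vertex $x$ contributes to $D_F\Phi$ only if $F\subseteq B_L(G\cup F,x)$. Thus $|D_F\Phi|$ is bounded by a polynomial in the size of the radius $2L$ neighborhood of $F$. For a fixed shape, all its moments are bounded in $n$. In particular,
$$\sum_F|F|\widehat W(F)^2=n^{-1}\binom n2q(1-q)\,\mathbb E(D_e\Phi)^2=O(1).$$
The squared mass on sets with more than $K$ edges is therefore $O(1/K)$.

A fixed shape with $n_V$ vertices and $n_E$ edges has total squared mass $O(n^{n_V-n_E-1})(\mathbb ED_F\Phi)^2$. This tends to zero if the shape is connected and contains a cycle.

Suppose the shape has $j\ge2$ components. If $D_F\Phi\ne0$, then for some bounded $w$, the graph $G$ joins these components using $w$ further vertices and $w+j-1$ further edges. A union bound gives this event probability $O(n^{-(j-1)})$. By Hölder's inequality, $|\mathbb ED_F\Phi|=O(n^{-3(j-1)/4})$. Since $n_V-n_E\le j$, the mass again tends to zero.

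Only trees remain. By symmetry, the projection of $W$ onto the copies of $t$ is a multiple of $Y_t$. Its coefficient converges to
$$c_t=\sqrt{\lambda^{|t|}/\mathrm{aut}(t)}\,\lim_n\mathbb ED_F\Phi.$$
The limit exists because the neighborhood of $F$ converges in law to $F$ with independent Galton–Watson trees attached, and the moments are bounded. Bessel's inequality gives $c\in\ell^2$, and
$$\lim_{K\to\infty}\limsup_n\Big\|W-\sum_{|t|\le K}c_tY_t\Big\|_2=0.$$
Every observed graph has marginal law $G(n,q)$, so the first claim follows.

**WL realization.** The number of homomorphisms from a rooted tree that send its root to $x$ is determined by the WL color of $x$, by induction on depth. Thus $\Phi=\hom(t,\cdot)$ defines a WL statistic, of degree at most $|t|$ in the edge variables.

If $F$ is a tree with $|t|$ edges, then $D_F\Phi$ counts homomorphisms from $t$ onto $F$. This is $\mathrm{aut}(t)$ when $F\cong t$ and zero otherwise. The expansions of these statistics are therefore triangular with nonzero diagonal. Inverting them expresses each $X_t$ as the limit of a WL statistic.

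The last claim follows from Appendix A.1 and the density of continuous rankers on finitely many coordinates. □

### A.3 Performance of Mean Rules

**Lemma 2.** *Consider $d$ coordinates with common correlation $a$ and a fixed set of $k$ references, of which $j\ge1$ are anomalous. The linear mean witness misranks or ties the queries with probability at most $\exp\{-\frac d8\min(j^2a^2/k,\ a)\}$.*

*Proof.* The margin is a sum of $d$ independent products of centered jointly Gaussian variables. The two factors have variances $2$ and $k+j(j-1)a$, and covariance $ja$. Their correlation $\sigma$ satisfies $\sigma^2\ge\frac14\min(j^2a^2/k,a)$.

For the standardized factors $U,V$, we have $\mathbb Ee^{-zUV}=((1+z\sigma)^2-z^2)^{-1/2}$. Taking $z=\sigma/(1-\sigma^2)$ in Markov's inequality bounds the error by $(1-\sigma^2)^{d/2}$. □

*Proof of Theorem 1.* **Part (i).** Reveal $\theta$, after which the references are irrelevant. Let $\Gamma_\theta$ be the conditional likelihood ratio of an anomaly on $\mathcal T$. The optimal ranker orders queries by $\Gamma_\theta$.

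Let $U$ be the randomized quantile of $\Gamma_\theta(X)$ for normal $X$. It is uniform on $[0,1]$, so the conditional AUROC is
$$\mathbb E_Q[\Gamma_\theta U]\le\tfrac12+\sqrt{\mathrm{Var}_Q(\Gamma_\theta)/12}.$$
A standard Gaussian pair with correlation $\sigma$ has a likelihood ratio of second moment $(1-\sigma^2)^{-1}$ against an independent pair. Hence $\mathbb E_\theta\mathbb E_Q\Gamma_\theta^2=\prod_{t\in\mathcal T}(1-a_t)^{-1}\le1/\alpha$ by (6). Jensen's inequality completes the proof.

**Part (ii).** If $S=\emptyset$, the data have law $Q$, which gives the upper bound. Otherwise, apply Lemma 2 to all trees with $r$ edges. The error is at most $\exp(-\tau_r\rho^{2r}/(8k))$, which tends to zero as $r\to\infty$.

**Part (iii), achievability.** With probability at least $1-e^{-\pi k/8}\ge1-e^{-N/8}$, we have $|S|\ge\pi k/2$. Use all trees with $r(N)$ edges, so that $\rho/N<a\le1/N$. Lemma 2 gives conditional error at most
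$$\exp(-c\tau_{r(N)}/N)\le\exp(-c'N^\gamma/\log^bN).$$
Since $\gamma\le1$, the claim follows.

**Part (iii), summary rules.** Given $|S|=j$, the pair $(X_t(G_1),\,k^{-1/2}\sum_iX_t(H_i))$ has covariance
$$\mathrm{Id}+a_t\begin{pmatrix}0&j/\sqrt k\\ j/\sqrt k&j(j-1)/k\end{pmatrix}.$$
If $j\le\sqrt k/4$, its relative entropy from the standard Gaussian is at most $Ca_t^2j^2/k$. Sum over $t$ and apply Pinsker's inequality. The total variation from the law under $Q$ is at most $Cj/\sqrt k$, and this bound is trivial for larger $j$. Averaging over $j$ gives AUROC at most $\frac12+C\sqrt N$, which implies the stated bound.

**Part (iii), kernel witnesses.** Replace each anomalous reference by a fresh normal graph, and let $T'$ be the resulting margin. The modified data have law $Q$. It suffices to show that $T$ and $T'$ have different signs with probability $O(N^{1/4})$.

Condition on the queries. An anomalous reference now has a density with respect to the normal law. Denote its $L^2$ norm by $\xi\ge1$. By (6), $\mathbb E\xi^2=\prod_t(1-a_t^2)^{-1}\le1/\alpha$.

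Let $V$ be $g(G_1,G_0;H)$ minus its median under normal $H$. For normal $H$, put $\psi(z)=\mathbb E\min(V^2/z^2,1)$. Set $p=1/(k\sqrt N)$.

If $\Pr(V\ne0)\le p$ for normal $H$, then Cauchy–Schwarz and a union bound give
$$\Pr(T\ne T')\le2\xi\pi k\sqrt p=2\xi N^{1/4}.$$
Otherwise, continuity provides $z>0$ with $\psi(z)=p$. The indicator of $|T-T'|>z$ is at most the sum of $\min(|V|/z,1)$ over the replaced references and their replacements. Cauchy–Schwarz therefore gives $\Pr(|T-T'|>z)\le2\xi N^{1/4}$.

Esseen's inequality (Esseen, 1968) states that, for independent identically distributed real variables $V_j$,
$$\sup_x\Pr\Big(\Big|\sum_{j\le k}V_j-x\Big|\le z\Big)\le C\Big(k\,\mathbb E\min\{(V_1-V_2)^2/z^2,1\}\Big)^{-1/2}.$$
Because zero is a median of $V$, we have $\Pr(|V|\ge x)\le2\Pr(|V_1-V_2|\ge x)$. The expectation on the right is thus at least $p/2$, and $\Pr(|T'|\le z)\le CN^{1/4}$. The signs agree outside these two events. Averaging over the queries finishes the proof. □

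### A.4 Uniform Control of Anomalous Subsets

**Lemma 3.** *Let $\alpha<\rho\le\sqrt\alpha$, and consider $M\le4m_*$ anomalies. With probability $1-o(1)$ as $\pi\to0$, uniformly in $M$ and finite $\mathcal T$, every subset $I$ of size $v+1\ge2$ satisfies*
$$|\log\Lambda_I-J_{\mathcal T}(v)|\le Cv\sqrt{\ell\log\ell}.$$

*Proof.* We use the inequality of Laurent & Massart (2000). For independent standard Gaussians $\xi_i$ and weights $\omega_i\ge0$,
$$\Pr\Big(\Big|\sum_i\omega_i(\xi_i^2-1)\Big|>2\|\omega\|_2\sqrt x+2\|\omega\|_\infty x\Big)\le2e^{-x}.\tag{8}$$

Put $u=v+1$ and $w_t=va_t/(1+va_t)$. For a fixed $I$, define
$$z_t=u^{-1/2}\sum_{i\in I}Z_{it},\qquad \nu_t=\sum_{i\in I}Z_{it}^2-z_t^2.$$
The variables $\theta_t$, $z_t\sim\mathcal N(0,1)$ and $\nu_t\sim\chi_v^2$ are independent. Substituting (2) into (3) shows that $2(\log\Lambda_I-J_{\mathcal T}(v))$ equals
$$\sum_tw_tua_t(\theta_t^2-1)+2\sum_tw_t\sqrt{ua_t(1-a_t)}\,\theta_tz_t+\sum_tw_t(1-a_t)(z_t^2-1)-\sum_ta_t(\nu_t-v).$$

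The first sum depends on $I$ only through its size, and its weights have Euclidean norm $O(v)$. Apply (8) with $x=2\log(4m_*)=O(\log\ell)$ and take a union bound over sizes. With probability $1-o(1)$, this sum is $O(v\log\ell)$ for every $v$. The same argument and Lemma 1 give, for every $v$,
$$\sum_tw_t^2ua_t\theta_t^2\le2R(v)+O(v\log\ell)\le Cv\ell.$$

Condition on such a $\theta$. The second sum is Gaussian with variance $O(v\ell)$. The last two sums have the form in (8), with weights at most one. Their squared weight norms are at most $R(v)$ and $Cv$, respectively.

Take $x=3u\log(4m_*)$. Each of these three sums is $O(v\sqrt{\ell\log\ell})$ except with probability $2(4m_*)^{-3u}$. There are at most $(4m_*)^u$ subsets of size $u$, so a union bound completes the proof. □

### A.5 The Sharp Threshold

*Proof of Theorem 2.* **Below the threshold.** Fix a finite $\mathcal T$. The likelihood ratio of the data against $Q$ is
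$$\mathcal L=\sum_{I\subseteq[k]}\pi^{|I|}(1-\pi)^{k-|I|}\Lambda_{I\cup\{G_1\}}.$$
Let $\mathcal F$ be generated by $S$ and the coordinates of all anomalous graphs. Integrating a likelihood ratio over a normal graph removes that graph from its index set. Hence
$$\mathbb E_P[\mathcal L\mid\mathcal F]\le\sum_{I\subseteq S}\pi^{|I|}\Lambda_{I\cup\{G_1\}}.\tag{9}$$

Let $\mathcal E\in\mathcal F$ be the event that $|S|\le(1-\delta/2)m_*$ and that the conclusion of Lemma 3 holds for $S\cup\{G_1\}$. Chebyshev's inequality and the lemma give $P(\mathcal E)\to1$.

By (7), $h((1-\delta/2)m_*)\le(1-2\eta)\ell$ for some fixed $\eta>0$. Also $J_{\mathcal T}\le J$, and $\Lambda_{\{G_1\}}=1$. For small $\pi$, every $I\subseteq S$ therefore satisfies $\Lambda_{I\cup\{G_1\}}\le\pi^{-(1-\eta)|I|}$ on $\mathcal E$. Equations (9) and (5) yield
$$\mathbb E_P[\mathcal L\mathbf1_{\mathcal E}]\le(1+\pi^\eta)^{m_*}=1+o(1).$$
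Since $\mathbb E_P\mathcal L^{-1}=1$, it follows that $\mathbb E_P[(\mathcal L+\mathcal L^{-1}-2)\mathbf1_{\mathcal E}]=o(1)$. Finally, $(1-1/x)_+^2\le x+1/x-2$ for $x>0$, so
$$\mathrm{TV}(P,Q)=\mathbb E_P(1-\mathcal L^{-1})_+=o(1).$$
All bounds are uniform in $\mathcal T$, which proves $A^*\to1/2$.

**Above the threshold.** Lemma 1 gives $\tau_{r(u)}\ge cu\ell/\log\ell$, so the reserved set $\mathcal U$ exists for small $\pi$. Each reserved tree contributes $O(1)$ to $J(u-1)$, and $d=o(u\ell)$. By (7), there is a fixed $\eta>0$ such that
$$J_{\mathcal T}(u-1)\ge(1+3\eta-o(1))u\ell.$$
Among the retained references, with probability $1-o(1)$, we have $u\le|S|\le4m_*$ and the conclusion of Lemma 3 holds. On this event, some $u$-subset of $S$ has $\log\Lambda_I\ge(1+3\eta-o(1))u\ell$.

Call a $u$-subset *bad* if it contains at most $\varepsilon u$ anomalies. On the same event, Lemmas 1 and 3 give, for every bad $I$,
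$$\mathbb E[\Lambda_I\mid\mathcal F]=\Lambda_{I\cap S}\le e^{C\varepsilon u\ell}.$$
Fix $\varepsilon\in(0,1)$ with $C\varepsilon\le\eta$. There are at most $\binom{k'}u\le(2e/\pi)^u$ subsets. By Markov's inequality, with probability $1-o(1)$ every bad set has $\log\Lambda_I\le(1+2\eta)u\ell$. Thus $\widehat I$ contains more than $\varepsilon u$ anomalies with probability $1-o(1)$.

Given $S$, the coordinates in $\mathcal U$ are independent of $\widehat I$. Lemma 2, with $\rho/u<a\le1/u$, bounds the remaining error by $\exp(-\varepsilon^2\rho^2\sqrt\ell/8)=o(1)$.

Ties in selection and scoring have probability zero. By Proposition 1, the method is realized by a local ranker on WL statistics. □

### A.6 Scores of Small Interaction Order

*Proof of Theorem 3.* Let $\theta_{(r)}$ collect the coordinates with $|t|=r$. Put $B_r=2\tau_r+\sqrt\ell$ and
$$\Theta=\{\|\theta_{(r)}\|^2\le B_r\text{ for all }r\}.$$
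Chernoff's bound gives $\Pr(\Theta^c)\le e^{-\sqrt\ell/4}\sum_r(2/e)^{\tau_r/2}=o(1)$.

Enlarge the coordinate set of the score to contain all trees up to some size, and define $\Gamma_\theta$ on that set. The conditional mean margin is the $L^2(Q)$ inner product of $s$ with
$$\mathbb E_{\theta\mid\Theta}\Big[(\Gamma_\theta(G)-1)\prod_j\big(1+\pi(\Gamma_\theta(H_j)-1)\big)\Big].$$
Expand the product. Its terms are mutually orthogonal, and those involving more than $D$ references are orthogonal to $s$. By Cauchy–Schwarz, it suffices to show
$$\sum_{v=0}^D\binom kv\pi^{2v}\,\mathbb E(M-1)^{v+1}=o(1),\qquad M=\mathbb E_Q[\Gamma_\theta\Gamma_{\theta'}],\tag{10}$$
where $\theta,\theta'$ are independent and conditioned on $\Theta$.

The term $v=0$ is the chi-squared divergence of an anomaly conditioned on $\Theta$ from a normal graph. The corresponding density is at most $1/\Pr(\Theta)$, so this term is at most $1/\Pr(\Theta)-1=o(1)$.

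For the other terms, Gaussian integration and (6) give
$$M=\prod_t\frac1{\sqrt{1-a_t^2}}\exp\frac{2a_t\theta_t\theta_t'-a_t^2(\theta_t^2+\theta_t'^2)}{2(1-a_t^2)}\le C\exp\sum_r\omega_r\langle\theta_{(r)},\theta'_{(r)}\rangle,$$
where $\omega_r=\rho^r/(1-\rho^{2r})\le2\rho^r$.

Consider the expectation of $\exp(u\omega_r\langle\theta_{(r)},\theta'_{(r)}\rangle)$ restricted to the event that both squared norms are at most $B_r$. Cauchy–Schwarz bounds it by $e^{u\omega_rB_r}$. Integrating out one block bounds it by $e^{u^2\omega_r^2B_r/2}$. Take the smaller bound in each of the independent blocks to obtain
$$\mathbb EM^u\le\exp\{CR(u)+Cu\sqrt\ell\}.$$

For $1\le v\le D$ and $u=v+1$, Lemma 1 gives $R(u)/u\le Ch(2c_\zeta m_*)\le C(2c_\zeta)^c\ell$. Choose $c_\zeta$ small and use $|M-1|^u\le1+M^u$. For small $\pi$, this gives $\mathbb E|M-1|^{v+1}\le\pi^{-\zeta v/2}$. Since $\pi^2k\le\pi^\zeta$, the remaining sum in (10) is at most $\sum_{v\ge1}\pi^{\zeta v/2}=o(1)$. □

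### A.7 Removing Locality on Trees

*Proof of Proposition 2.* Let $\mathcal X_L$ be the set of rooted trees of depth at most $L$, and let $\bullet$ be the tree with one vertex. We use Theorem 4 and Proposition 1.2 of Ganassali et al. (2024), in the arXiv numbering. They show that the likelihood ratio of a template and its copy against two independent normal trees is
$$\Gamma_\lambda(G,G')=\sum_{\beta\in\mathcal X_L}\rho^{(|\beta|-1)/2}f_{L,\beta}(G)f_{L,\beta}(G').$$
The functions $f_{L,\beta}$ are orthonormal under the normal law, $f_{L,\bullet}=1$, and their moments converge as $\lambda\to\infty$. Moreover,
$$\|\Gamma_\lambda\|_2^2=\sum_{\beta\in\mathcal X_L}\rho^{|\beta|-1}=\prod_{\beta\in\mathcal X_{L-1}}(1-\rho^{|\beta|})^{-1}<\infty.\tag{11}$$

For $\beta\in\mathcal X_{L-1}$, sum $f_{L-1,\beta}$ over the subtrees at the children of the root, center the sum, and divide by $\sqrt\lambda$. Call the result $X_\beta^\lambda$. These are compound Poisson sums whose summands have bounded fourth moments. By the central limit theorem, their values on a template and its copy converge jointly to independent standard Gaussian pairs with correlations $\rho^{|\beta|/2}$. This is model (2). Its likelihood ratio $\Gamma_\infty$ has exactly the squared norm in (11).

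Take any sequence $\lambda\to\infty$. By Skorokhod representation, realize the normal trees on one probability space $(\Omega,\mu)$ so that $X^\lambda\to X$ almost surely in each coordinate. Regard $\Gamma_\lambda$ and $\Gamma_\infty$ as functions on $\Omega^2$.

Let $g$ be bounded and continuous and depend on finitely many coordinates. The bounded norms and the central limit theorem give
$$\langle\Gamma_\lambda,g(X,X')\rangle=\langle\Gamma_\lambda,g(X^\lambda,X'^\lambda)\rangle+o(1)\to\langle\Gamma_\infty,g(X,X')\rangle.$$
Such functions approximate $\Gamma_\infty$ in $L^2$, so $\langle\Gamma_\lambda,\Gamma_\infty\rangle\to\|\Gamma_\infty\|_2^2$. Equality of the norms now implies $\|\Gamma_\lambda-\Gamma_\infty\|_2\to0$.

Lift both ranking problems to $\Omega$. Draw the template $\omega$ and the normal observations from $\mu$, and draw anomalies with density $\Gamma_\lambda(\omega,\cdot)$ or $\Gamma_\infty(\omega,\cdot)$. Lifting preserves the optimal AUROC, because each density depends only on the original observations.

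There are at most $k+1$ anomalies, so the lifted laws differ in total variation by at most $(k+1)\|\Gamma_\lambda-\Gamma_\infty\|_1\to0$. The optimal AUROC on trees thus converges to that of model (2) on $\mathcal X_{L-1}$. Taking the supremum over $L$ includes all rooted trees. This index set satisfies (1) with $b=3/2$ and also (6), so the proofs above apply. □
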